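# A Sharp Dimension-Free Floor on the Robust Test Error of Log-Concave Product Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Zhang and Arora (2024) showed that adversarially trained two-layer networks overfit benignly on noisy mixtures $x=y\mu+\xi$ with independent, strongly log-concave noise coordinates. We ask how much smaller the excess robust test error could be. Their lower bound answers this for Gaussian noise, but for other laws in their class it vanishes as the dimension grows. We prove a dimension-free replacement.

Suppose the noise coordinates are independent and log-concave with variances at least $\sigma^2$, that $\|\mu\|\ge\sigma$ and $\|\mu\|_\infty\le\sigma/4$, and that labels are flipped independently with probability $\beta<1/2$. Under $\ell_2$ attacks of radius $0<\alpha<\|\mu\|$, every classifier has robust error at least $\beta+(1-2\beta)\exp(-36\|\mu\|^4/(\alpha^2\sigma^2))$. When $\alpha/\|\mu\|$ is fixed, $\|\mu\|/\sigma\to\infty$ and $\|\mu\|_\infty/\sigma\to0$, the exponent improves to
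$$(1+o(1))\,\frac{(\|\mu\|^2-\alpha^2)^2}{8\alpha^2\sigma^2},$$
and one-sided exponential noise attains it. In this regime we also show that, for symmetric noise, bias-free two-layer ReLU networks of any width can miss the optimal exponent by a factor of order $\|\mu\|^2/\alpha^2$. The main tool is a sharp inequality for one-dimensional log-concave laws.

## 1. Introduction

Overfitting is called benign when an interpolating classifier has nearly optimal test error. A claim of this kind needs an upper bound for the trained classifier and a lower bound for all others.

Wang et al. (2024) supply both for adversarial training. Their data are $x=y\mu+\xi$, where $\xi$ has a strongly log-concave product law and a fraction $\beta$ of labels is corrupted. In the regime they highlight, $d=\Theta(n\|\mu\|^2)$ and the attack radius $\alpha$ is a small multiple of $\|\mu\|$. Their upper bound then takes the form $\beta+\exp(-\Theta(\|\mu\|^2))$. Their lower bound, Theorem 3.2, translates the two clusters toward each other and measures the overlap. For Gaussian noise the two exponents have the same order.

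Elsewhere in their class the bounds are far apart. Take standard Gaussian coordinates conditioned on $[-1,1]$, and let $|\mu_j|=\|\mu\|/\sqrt d$. The translated clusters have overlap at most $\exp(-c(\|\mu\|-\alpha)\sqrt d)$, because a single coordinate outside the support of one class reveals the label. This leaves open whether the excess robust error can tend to zero with $d$ while $\|\mu\|$ stays fixed.

We show that it cannot, and we find the exact limit on what non-Gaussian noise can offer. Our contributions are the following.

1. We prove a non-asymptotic, dimension-free lower bound for every classifier (Theorem 3.1). It holds for all independent log-concave noise coordinates with variances at least $\sigma^2$, provided $\|\mu\|\ge\sigma$ and no coordinate of $\mu$ is large. For strong, well-spread signals and fixed $\alpha/\|\mu\|$, its exponent is asymptotic to $\Lambda^2/2$, where $\Lambda=(\|\mu\|^2-\alpha^2)/(2\alpha\sigma)$.
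2. We show that this exponent is sharp for every fixed ratio $\alpha/\|\mu\|\in(0,1)$ (Theorem 3.2). Exponential noise attains it, and laws in the class of Wang et al. approach it. A learner that knows the noise law achieves it whenever $d=O(n\|\mu\|^2)$.
3. For symmetric noise in the same asymptotic regime, we show that bias-free two-layer networks with ReLU, leaky ReLU or smoothed leaky ReLU activations never beat the Gaussian exponent (Theorem 3.3).
4. We show that independence of the coordinates cannot be dropped from the lower bound (Proposition 3.4).

### 1.1. Related Work

**Benign Overfitting and Robustness.** Frei et al. (2022) proved benign overfitting for networks on this data model. Adversarial versions are known for linear classifiers (Chen et al., 2023), two-layer networks (Wang et al., 2024) and vision transformers (Zhang et al., 2026). Those results concern particular training methods. Ours concern the benchmark against which such methods are judged.

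**Optimal Robust Error.** Bhagoji et al. (2019) and Pydi & Jog (2020) express the optimal robust error through couplings of the two classes. We use the elementary direction of their duality. For Gaussian classes with a common covariance, translation is an optimal attack and a linear rule is an optimal classifier (Bhagoji et al., 2019; Dobriban et al., 2020). Dan et al. (2020) give the corresponding minimax rates. Delgosha et al. (2022) treat smooth non-Gaussian product noise under $\ell_0$ attacks. Schmidt et al. (2018) showed that a coordinatewise nonlinearity helps against $\ell_\infty$ attacks in a Bernoulli model. We know of no earlier sharp bound that is uniform over log-concave product noise.

**Transport and Information.** We split a translation into a part carried out by moving points and a part hidden by reweighting them. This is the infinitesimal picture of Hellinger–Kantorovich geometry (Liero et al., 2018). Jaffe et al. (2026), building on García Trillos et al. (2025), use that geometry to trade off the variance and sensitivity of estimators, and theirs is the closest work in technique. Our contribution here is to solve the extremal problem over all log-concave laws of a given variance. Hiding many small coordinatewise changes in a product measure also appears in Chatterjee (2019).

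## 2. Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $\mathcal B_2(x,\alpha)$ for the closed ball. A density is log-concave if it equals $e^{-V}$ for a convex $V$, and $\lambda$-strongly log-concave if $V$ is $\lambda$-strongly convex. The value $V=+\infty$ is allowed.

### 2.1. Problem Setup

**Definition 2.1 (Data Distribution).** Draw $y_c$ uniformly from $\{\pm1\}$ and an independent noise vector $\xi\in\mathbb R^d$. Set $x=y_c\mu+\xi$. The label $y$ is obtained by flipping $y_c$ independently with probability $\beta\in[0,1/2)$.

**Robust Error.** For a Borel function $f:\mathbb R^d\to\mathbb R$, let
$$L^{0/1}_{\rm rob}(f)=\mathbb P\big[\exists\tilde x\in\mathcal B_2(x,\alpha):\ yf(\tilde x)\le0\big].$$
Let $R(f)$ be the same probability with $y_c$ in place of $y$, and let $R^*=\inf_fR(f)$. Given a flip, the robust error lies between $1-R(f)$ and $1$. Hence
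$$\beta+(1-2\beta)R(f)\le L^{0/1}_{\rm rob}(f)\le\beta+R(f).\tag{1}$$
We therefore state all results for $R$. The lower bound uses the following assumption.

**Assumption 1.** The coordinates of $\xi$ are independent and have log-concave densities with variances at least $\sigma^2$. Moreover, $\|\mu\|\ge\sigma$ and $0<\alpha<\|\mu\|$.

The coordinates may have different laws. Wang et al. additionally require centering, strong log-concavity and sub-Gaussian norm at most one. They bound only the average variance from below, whereas we bound each variance. Some such condition is needed, since $\mu$ could otherwise lie in nearly noiseless coordinates.

Our examples use an asymptotic regime.

**Assumption 2.** The coordinates of $\xi$ are i.i.d. with a fixed centered log-concave density $p$ of variance $\sigma^2$. The noise rate $\beta$ and the ratio $a=\alpha/\|\mu\|\in(0,1)$ are fixed. As $d\to\infty$, we have $\|\mu\|\to\infty$ and $\|\mu\|_\infty\le\delta_d\to0$. A learner knows $p,a,\beta,\delta_d$ but not $\mu$, and receives $n$ samples, where $d=O(n\|\mu\|^2)$.

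## 3. Main Result

### 3.1. A Lower Bound for Every Classifier

Define
$$\Lambda=\frac{\|\mu\|^2-\alpha^2}{2\alpha\sigma},\qquad \Gamma=\frac{\|\mu\|^2}{\alpha\sigma},\qquad \theta=\frac{\|\mu\|_\infty}{\sigma}\cdot\frac{\|\mu\|^2}{\alpha^2}.$$

**Theorem 3.1.** Under Assumption 1, the following hold in every dimension.

1. If $\theta\le1/10$, then $R^*\ge\exp\big(-\tfrac12(\Lambda+5\theta\Gamma+4)^2\big)$.
2. If $\|\mu\|_\infty\le\sigma/4$, then $R^*\ge\exp(-36\,\Gamma^2)$.

In particular, under Assumption 2, $R^*\ge\exp(-(1+o(1))\Lambda^2/2)$.

### 3.2. Sharpness

**Theorem 3.2.** Under Assumption 2, the following hold.

1. If $p$ is a centered one-sided exponential density, there is a learner whose output satisfies $R(\hat f)\le\exp(-(1-o(1))\Lambda^2/2)$ with probability tending to one.
2. For every $a\in(0,1)$ and $\varepsilon>0$, there are a centered, strongly log-concave $p$ of sub-Gaussian norm at most one and a learner such that $R(\hat f)\le\exp(-(1-\varepsilon)\Lambda^2/2)$ with probability tending to one.

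### 3.3. Two-Layer Networks

Let $\mathcal F_\phi$ contain all functions $x\mapsto\sum_{s=1}^m c_s\phi(\langle w_s,x\rangle)$, with arbitrary width and weights. We assume that $\phi(z)-\phi(-z)$ is linear in $z$. This holds for the three activations named by Wang et al.: ReLU, leaky ReLU and the smoothed leaky ReLU.

**Theorem 3.3.** Under Assumption 2, if $p$ is symmetric, then
$$\inf_{f\in\mathcal F_\phi}R(f)\ge\exp\Big(-(1+o(1))\frac{(\|\mu\|-\alpha)^2}{2\sigma^2}\Big).$$
In contrast, let $p$ be the standard Gaussian conditioned on $[-1,1]$. There are absolute constants $a_0,c>0$ such that, for $a\le a_0$, a learner achieves $R(\hat f)\le\exp(-c\|\mu\|^4/\alpha^2)$ with probability tending to one.

### 3.4. Discussion

**How far the guarantee can be improved.** Let $\alpha=\Theta(\|\mu\|)$ and $\sigma=\Theta(1)$. By (1) and Theorem 3.1, the form $\beta+\exp(-\Theta(\|\mu\|^2))$ cannot be improved for any distribution satisfying Assumption 1 and $\|\mu\|_\infty\le\sigma/4$.

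Under Assumption 2 we also know the best possible constant. For Gaussian noise the robust signal-to-noise ratio is $(\|\mu\|-\alpha)/\sigma$. Another log-concave law of the same variance can multiply it by at most
$$\frac{\|\mu\|+\alpha}{2\alpha},$$
and this factor is attained.

For the truncated Gaussian, which belongs to the class of Wang et al., Theorem 3.3 shows that every network in $\mathcal F_\phi$ loses a factor of order $\|\mu\|^2/\alpha^2$ in the exponent. By Theorem 3.1, the optimal exponent never exceeds the Gaussian one by more than this order.

**The assumptions.** A restriction on $\|\mu\|_\infty$ is necessary. For uniform noise, $\mu=4\sigma e_1$ and $\alpha=\sigma$, the classifier $f(x)=x_1$ has $R(f)=0$. Independence cannot be dropped either.

**Proposition 3.4.** For all large $d$, there are a centered $\frac12$-strongly log-concave noise law on $\mathbb R^d$ with covariance at least $\frac12I$ and a unit vector $\mu$ with $\|\mu\|_\infty=d^{-1/2}$, such that $R^*\to0$ as $d\to\infty$ for $\alpha=1/3$.

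## 4. Proof Sketch

A translation spends the attack budget evenly over all values of the noise. A better attack concentrates on informative values, such as those near an edge of the support. We construct it one coordinate at a time. Complete proofs are in Appendix A.

### 4.1. An Extremal Property of the Exponential Law

Call a density $p=e^{-V}$ on $\mathbb R$ *regular* if $V$ is smooth and $0<\inf V''\le\sup V''<\infty$. By approximation, it suffices to treat regular densities.

**Lemma 4.1.** Let $p$ be regular with variance $\sigma_p^2$. For each $t\ge0$, the equation
$$tw-w''+V'w'+V''w=1\tag{2}$$
has a smooth solution $w$, bounded above and away from zero, with $Z:=1-tw>0$. The mean $M=\mathbb E_pZ$ satisfies
$$t\sigma_p^2\le\frac{1-M}{M^2}.\tag{3}$$
Moreover, $\mathbb E_pZ^2$ is continuous in $t$, equals $1$ at $t=0$, and tends to $0$ as $t\to\infty$.

For the standard exponential law, the solution of (2) vanishing at the endpoint has $Z=e^{-kx}$ with $k(k+1)=t$, and (3) becomes an equality. To prove (3), we factor $w$ as a decreasing function times an increasing one. This gives a two-point inequality, which integrates to a monotonicity statement in $t$.

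The next lemma puts (3) in the form needed for the attack.

**Lemma 4.2.** Let the real random variable $\xi$ have a regular density with variance at least $1$, and let $b\in(0,1)$. Then $\xi=T(U)$, where $T$ is a smooth bijection of $\mathbb R$ with $0<T'<1$, and $U$ has a smooth density $e^{-G}$. They satisfy
$$\mathbb E(1-T'(U))^2=b^2,\qquad 0\le G''\le\frac1{4b^4},\qquad \mathbb EG'(U)=0,$$
$$J:=\mathbb EG'(U)^2=\mathbb EG''(U)\le\Big(\frac{1-b^2}{2b}\Big)^2.$$

The Fisher information of $\xi$ can be arbitrarily large, but that of $U$ is bounded in terms of $b$ alone.

### 4.2. The Attack

Shifting $U_j$ by $\mu_j$ imitates shifting $\xi_j$ by $\mu_j$, with an error of about $\mu_j(1-T_j'(U_j))$. The attacker pays only for this error, whose total norm is about $b\|\mu\|$. The shift of $U$ itself is hard to detect.

**Lemma 4.3.** Let $\xi$ have independent log-concave coordinates with variances at least $1$. Let $b\in(0,1)$, $\eta\in(0,1]$ and $r\ge\max\{1,\|\mu\|\}$. If $\|\mu\|_\infty\le\eta b^2$ and $\alpha\ge(1+2\eta)br$, then
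$$R^*\ge\frac13\exp\Big(-\frac12(1+\eta/4)^2L^2-4L\Big),\qquad L=\frac{r(1-b^2)}{2b}.$$

### 4.3. The Matching Classifier

Call $h\in C^2(\mathbb R)$ a *score* if $h,h',h''$ are bounded and $\mathbb E_ph=0<\mathbb E_ph^2$. Define
$$Q(h)=\frac{\mathbb E_ph'-a\sqrt{\mathbb E_ph'^2}}{\sqrt{\mathbb E_ph^2}}.$$

**Lemma 4.4.** Under Assumption 2, suppose the support of $p$ has a finite left endpoint $x_0$ and $p_0:=p(x_0+)>0$. For every fixed score $h$ with $Q(h)>0$, there is a learner that outputs $\hat f(x)=\sum_jv_jh(x_j)$ such that, with probability tending to one,
$$R(\hat f)\le\exp\big(-(1-o(1))\,Q(h)^2\|\mu\|^2/2\big).$$

## 5. Conclusion

For independent log-concave noise and a well-spread signal, the attack itself forces a dimension-free floor on the robust error. We determined its best possible exponent for strong signals at each fixed ratio $\alpha/\|\mu\|$. Our matching learner uses the noise law and is not designed to interpolate. We do not know whether adversarial training of networks with biases reaches the same exponent. The sharp constant over symmetric noise laws also remains open.

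## A. Missing Proofs

### A.1. Missing Proofs in Section 4.1

**Proof of Lemma 4.1.** All expectations are under $p$. Let $0<c\le V''\le C$.

*Step 1: the solution.* The closed form $\mathbb E[f'g'+V''fg]$ on the Sobolev space $H^1(p)$ defines a self-adjoint operator $\mathcal H\ge c$ on $L^2(p)$. Put $w=(t+\mathcal H)^{-1}1$. This function solves (2) weakly and is therefore smooth.

Testing the equation against $g=(w-\frac1{t+c})_+$ gives
$$\mathbb E\big[g'^2+(t+V'')g^2\big]=\mathbb E\Big[\Big(1-\frac{t+V''}{t+c}\Big)g\Big]\le0,$$
so $g=0$. The same argument applies from below, and we obtain
$$\frac1{t+C}\le w\le\frac1{t+c}.$$
In particular, $0<Z\le1$.

Since $Z=\mathcal H(t+\mathcal H)^{-1}1$, the claims about $\mathbb EZ^2$ follow from the spectral theorem. That theorem also shows that $\nu(t):=\mathbb Ew$ satisfies $\nu'(t)=-\mathbb Ew^2$.

Define
$$\psi=V'w-w'=-(pw)'/p.$$
Equation (2) says that $\psi'=Z$. Thus $\psi$ and $w'$ grow at most linearly, while $p$ has Gaussian decay. Integration by parts gives
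$$\mathbb E\psi=0,\qquad \mathbb E\psi^2=\mathbb E[wZ]=\nu-t\,\mathbb Ew^2.\tag{4}$$
At $t=0$ we have $\psi(x)=x-\mathbb Ex$, so $\nu(0)=\sigma_p^2$.

*Step 2: a pointwise inequality.* Let $D=Z^2-V'Zw'-tw'^2$. Using $V'w=w'+\psi$ and $tw=1-Z$, we get
$$wD=Z^2w-Z\psi w'-w'^2.\tag{5}$$
Using $Z'=-tw'$ and $w''=V'w'+V''w-Z$, we also get
$$D'=V'D-V''\big(Zw'+V'wZ+2tww'\big)=V'D-V''(2w'+Z\psi).$$
Therefore
$$(pD)'=-pV''(2w'+Z\psi).$$

We claim that $D\ge0$. Otherwise $pD$, which tends to zero at $\pm\infty$, attains a negative minimum. Since $V''>0$, we have $2w'+Z\psi=0$ at that point. But there (5) gives
$$(2w'+Z\psi)^2=Z^2(\psi^2+4w)-4wD>0,$$
a contradiction. Dividing (5) by $Z^2$ now yields
$$(w'/Z)^2+\psi\,(w'/Z)-w\le0.\tag{6}$$

*Step 3: a monotone factorization.* For each $x$, the polynomial $s^2+\psi(x)s-w(x)$ has a positive root $A(x)$ and a negative root $-B(x)$. Thus
$$w=AB,\qquad\psi=B-A.$$
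Inequality (6) says that $-B\le w'/Z\le A$. Differentiating the two identities above gives
$$(A+B)A'=w'-ZA\le0,\qquad (A+B)B'=w'+ZB\ge0.$$
So $A$ is nonincreasing and $B$ is nondecreasing.

Let subscripts $1,2$ denote values at two arbitrary points. Substituting $w_i=A_iB_i$ and $\psi_i=B_i-A_i$ verifies the identity
$$
\begin{aligned}
&(\psi_1-\psi_2)(\psi_1w_2-\psi_2w_1)-(w_1-w_2)^2\\
&\qquad=-(A_1-A_2)(B_1-B_2)(A_1+B_2)(A_2+B_1).
\end{aligned}
$$
Both sides equal minus the resultant of the two quadratics. The right side is nonnegative by monotonicity. Averaging over two independent points and using $\mathbb E\psi=0$ gives
$$\operatorname{Var}(w)\le\nu\,\mathbb E\psi^2.$$
By (4), this is equivalent to
$$(1+t\nu)\,\mathbb Ew^2\le2\nu^2.\tag{7}$$
At $t=0$, the function $w$ is the Stein kernel of $p$. Moment bounds for Stein kernels of log-concave laws are known (see Fathi, 2019), and we claim no novelty for that case. We need (7) for all $t$.

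*Step 4: integration in $t$.* Since $1-t\nu=M>0$, inequality (7) gives
$$\frac{d}{dt}\log\frac{\nu}{(1-t\nu)^2}=\frac{2\nu^2-(1+t\nu)\mathbb Ew^2}{\nu(1-t\nu)}\ge0.$$
Hence $\nu/M^2\ge\nu(0)=\sigma_p^2$. Multiplying by $t$ proves (3). ∎

**Proof of Lemma 4.2.** Choose $t>0$ with $\mathbb EZ^2=b^2$. Since $0<Z<1$, we have $M\ge b^2$. By (3),
$$t\le\frac{1-M}{M^2}\le b^{-4}.$$

Let $T$ solve $T'=t\,w(T)$ with $T(0)=0$. The function $tw$ is smooth, bounded away from zero and less than one. So $T$ is a smooth bijection of $\mathbb R$, and $1-T'=Z(T)$. This gives $\mathbb E(1-T'(U))^2=b^2$ for $U=T^{-1}(\xi)$.

The density of $U$ is $e^{-G}=t\,(pw)\circ T$. Therefore
$$G'=t\,\psi(T),\qquad G''=t\,Z(T)\big(1-Z(T)\big)\in[0,t/4].$$
By (4), $\mathbb EG'(U)=0$ and $\mathbb EG'(U)^2=\mathbb EG''(U)=t(M-b^2)$. Finally,
$$t(M-b^2)\le\Big(\frac1M-1\Big)\Big(1-\frac{b^2}M\Big)\le\frac{(1-b^2)^2}{4b^2},$$
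where the last step maximizes a quadratic in $1/M$. ∎

### A.2. Missing Proofs in Sections 3.1 and 4.2

**Proof of Lemma 4.3.**

*Step 1: reduction to regular densities.* Convolve a marginal with $N(0,\varepsilon)$, multiply by $e^{-\varepsilon x^2/2}$, and normalize. The new potential is smooth and satisfies $\varepsilon\le V''\le\varepsilon+1/\varepsilon$. As $\varepsilon\to0$, the densities converge in total variation and the variances converge. A rescaling that tends to the identity restores the original variance.

Changing the noise law changes $R^*$ by at most the total variation distance. Since $d$ is fixed, we may assume that all marginals are regular.

*Step 2: the coupling.* Apply Lemma 4.2 in each coordinate. This gives independent $U_j$, together with $T_j,G_j,J_j$. Note that $\sum_j\mu_j^2J_j\le L^2$. Define
$$X_j^\pm=T_j(U_j\mp\mu_j)\pm\mu_j,\qquad K^\pm=\sum_j\big[G_j(U_j\mp\mu_j)-G_j(U_j)\big].$$
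Reweighting by $e^{-K^\pm}$ gives $U\mp\mu$ the original law of $U$. Thus, for every measurable set $E$,
$$\mathbb P(\xi\pm\mu\in E)=\mathbb E\big[e^{-K^\pm}\mathbf 1\{X^\pm\in E\}\big].$$

Given $f$, let $E_\pm$ be the set of $x$ such that $\pm f(\tilde x)\le0$ for some $\tilde x\in\mathcal B_2(x,\alpha)$. If $\|X^+-X^-\|\le2\alpha$, the sign of $f$ at the midpoint shows that $X^+\in E_+$ or $X^-\in E_-$. Hence
$$R(f)\ge\frac12\,\mathbb E\Big[e^{-\max(K^+,K^-)}\,\mathbf 1\{\|X^+-X^-\|\le2\alpha\}\Big].\tag{8}$$

*Step 3: a shift estimate.* Fix a coordinate and drop its index. With $q=e^{-G}$, we have $\|(\sqrt q)'\|_{L^2}=\sqrt J/2$. It follows that
$$\big\|\sqrt{q(\cdot-s)}-\sqrt q\big\|_{L^2}\le|s|\sqrt J/2.$$
For bounded $F\ge0$, the triangle inequality then gives
$$\sqrt{\mathbb EF(U+s)}\le\sqrt{\mathbb EF(U)}+\tfrac12|s|\sqrt{J\sup F}.$$
Apply this to $F=(1-T')^2$ and to $F=G''$, using $\sqrt J\le1/(2b)$ and $G''\le1/(4b^4)$. For $|s|\le\eta b^2$ and $\rho:=1+\eta/4$, we obtain
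$$\mathbb E\big(1-T'(U+s)\big)^2\le\rho^2b^2,\qquad \mathbb EG''(U+s)\le\rho^2J.\tag{9}$$

*Step 4: the attack budget.* Let $\Delta_j=(X_j^+-X_j^-)^2/4$. Then
$$\Delta_j=\mu_j^2\Big(\frac12\int_{-1}^1\big(1-T_j'(U_j+\tau\mu_j)\big)\,d\tau\Big)^2.$$
These variables are independent and lie in $[0,\eta^2b^4]$. By Jensen's inequality and (9), $\mathbb E\sum_j\Delta_j\le\rho^2b^2r^2$.

The variance of the sum is at most $\eta^2b^4\,\mathbb E\sum_j\Delta_j$. Its standard deviation is therefore at most $\eta\rho b^3r\le\eta\rho b^2r^2$, because $b<1\le r$. By Chebyshev's inequality, with probability at least $8/9$,
$$\sum_j\Delta_j\le\rho(\rho+3\eta)b^2r^2\le(1+2\eta)^2b^2r^2\le\alpha^2.$$

*Step 5: the likelihood ratios.* Taylor's formula gives
$$K^\pm=\mp\sum_j\mu_jG_j'(U_j)+\sum_jS_j^\pm,\qquad S_j^\pm=\mu_j^2\int_0^1(1-\tau)G_j''(U_j\mp\tau\mu_j)\,d\tau.$$
The first sum has mean zero and variance at most $L^2$.

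For each sign, the $S_j^\pm$ are independent and lie in $[0,\eta^2/8]$. By (9), their sum has mean at most $\rho^2L^2/2$. Its variance is therefore at most $\eta^2\rho^2L^2/16\le L^2/9$.

So $K^\pm$ has standard deviation at most $4L/3$. Each of the two inequalities
$$K^\pm\le\rho^2L^2/2+4L$$
holds with probability at least $8/9$. These two events and the event of Step 4 hold together with probability at least $2/3$. Substituting in (8) proves the lemma. ∎

**Proof of Theorem 3.1.** Rescale so that $\sigma=1$. Put $r=\|\mu\|\ge1$ and $a=\alpha/r$. Then
$$\Gamma=r/a\ge1,\qquad\Lambda=\tfrac r2(a^{-1}-a)\le\Gamma/2,\qquad\|\mu\|_\infty=\theta a^2.$$

*Part 1.* Take $\eta=2\theta$ and $b=a/(1+4\theta)$. Then $\alpha=(1+2\eta)br$. Also $\|\mu\|_\infty\le\eta b^2$, because $(1+4\theta)^2\le2$. Since $b\ge a(1-4\theta)$,
$$L=\tfrac r2(b^{-1}-b)\le\Lambda+4\theta\Gamma.$$
It follows that $(1+\eta/4)L\le\Lambda':=\Lambda+5\theta\Gamma$. Lemma 4.3 gives
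$$R^*\ge\tfrac13e^{-\Lambda'^2/2-4\Lambda'}\ge e^{-(\Lambda'+4)^2/2}.$$

*Part 2.* Take $\eta=1$ and $b=a/3$, so that $L\le3\Gamma/2$. Call a coordinate *small* if $|\mu_j|\le b^2$, and *large* otherwise. By Lemma 4.3, the problem restricted to the small coordinates has optimal robust error
$$R^*_{\rm small}\ge\tfrac13\exp\big(-\tfrac{225}{128}\Gamma^2-6\Gamma\big)\ge e^{-9\Gamma^2}.$$
If there are no small coordinates, this error is $1/2$ and the bound still holds.

Fix the values of the large coordinates and attack only the small ones. Bound both class densities of the large coordinates below by their minimum. Writing $p_j$ for the density of $\xi_j$, this gives
$$R^*\ge R^*_{\rm small}\prod_{j\text{ large}}\int\min\{p_j(x-\mu_j),\,p_j(x+\mu_j)\}\,dx.$$

A log-concave density on $\mathbb R$ with variance at least one is bounded by one (Lovász & Vempala, 2007, Lemma 5.5). Since $p_j$ is unimodal, its total variation as a function is at most $2$. The $j$th integral is therefore at least $1-2|\mu_j|$, which is at least $e^{-3|\mu_j|}$ for $|\mu_j|\le1/4$. Finally,
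$$\sum_{j\text{ large}}|\mu_j|\le r^2/b^2=9\Gamma^2.$$
Hence $R^*\ge e^{-36\Gamma^2}$.

Under Assumption 2 we have $\theta\to0$, $\Gamma=O(\Lambda)$ and $\Lambda\to\infty$. The last claim of the theorem follows from Part 1. ∎

### A.3. Missing Proofs in Sections 3.2 and 4.3

Suppose $p$ has left endpoint $x_0$ with $p_0>0$. For $k>0$, put $g(k)=\mathbb E_pe^{-k(x-x_0)}$. Let $h_k$ equal $g(k)-e^{-k(x-x_0)}$ on $[x_0,\infty)$, and extend it to a score on $\mathbb R$. Then
$$\mathbb E_ph_k'=kg(k),\qquad \mathbb E_ph_k'^2=k^2g(2k),\qquad \mathbb E_ph_k^2=g(2k)-g(k)^2.\tag{10}$$
Moreover, $kg(k)\to p_0$ as $k\to\infty$.

**Proof of Lemma 4.4.** Write $r=\|\mu\|$.

*Step 1: estimating the signal.* Fix $\varepsilon>0$. By (10), for large $k$ the score $\chi=h_k/(kg(k))$ satisfies $\mathbb E_p\chi'=1$ and $\mathbb E_p\chi^2\le\varepsilon$. Define
$$\tilde v_j=\frac1{(1-2\beta)n}\sum_{i=1}^ny_i\,\chi(x_{ij}),$$
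and let $v_j$ be its projection onto $[-\delta_d,\delta_d]$. Uniformly in $j$,
$$\mathbb E\tilde v_j=\tfrac12\mathbb E\big[\chi(\xi_j+\mu_j)-\chi(\xi_j-\mu_j)\big]=\mu_j+O_\varepsilon(\mu_j^2),$$
$$\operatorname{Var}(\tilde v_j)\le\frac{\varepsilon+O_\varepsilon(\delta_d)}{(1-2\beta)^2n}.$$
Projection cannot increase the distance to $\mu_j$. Since $d=O(nr^2)$,
$$\mathbb E\|v-\mu\|^2\le\big(O(\varepsilon)+O_\varepsilon(\delta_d)\big)r^2.$$
Let $\varepsilon\to0$ slowly enough in terms of $\delta_d$. By Markov's inequality, there is a deterministic sequence $\varepsilon_d\to0$ such that $\|v-\mu\|\le\varepsilon_dr$ with probability tending to one. The estimates below are uniform over such $v$.

*Step 2: the robust margin.* For $\|e\|\le\alpha$, we have $\|y_c\mu+e\|\le2r$. Taylor's theorem and the Cauchy–Schwarz inequality give
$$y_c\hat f(y_c\mu+\xi+e)\ge y_cS_0+S_1-ar\sqrt{S_2}-O(\delta_dr^2),$$
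where
$$S_0=\sum_jv_jh(\xi_j),\qquad S_1=\sum_jv_j\mu_jh'(\xi_j),\qquad S_2=\sum_jv_j^2h'(\xi_j)^2.$$

The means of $S_1/r^2$ and $S_2/r^2$ tend to $\mathbb E_ph'$ and $\mathbb E_ph'^2$. By Hoeffding's inequality, a fixed deviation of either from its mean has probability $\exp(-\Omega(r^2/\delta_d^2))$.

Fix $\gamma$ with $0<\gamma<\mathbb E_ph'-a\sqrt{\mathbb E_ph'^2}$. Outside an event of probability $e^{-\omega(r^2)}$, a robust error requires $y_cS_0\le-\gamma r^2$. By Bernstein's inequality, this has probability at most
$$\exp\Big(-\frac{\gamma^2r^4}{2\|v\|^2\,\mathbb E_ph^2+O(\delta_dr^2)}\Big)=\exp\Big(-(1-o(1))\frac{\gamma^2r^2}{2\,\mathbb E_ph^2}\Big).$$
Letting $\gamma$ increase to its upper limit proves the lemma. ∎

**Proof of Theorem 3.2.** The quantity $\sigma Q(h)$ is unchanged when $p$ and $h$ are translated and rescaled together.

*Part 1.* For $p(x)=e^{-x}\mathbf 1\{x\ge0\}$, we have $\sigma=1$ and $g(k)=1/(k+1)$. By (10),
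$$Q(h_k)=\sqrt{2k+1}-a(k+1).$$
Taking $k=(a^{-2}-1)/2$ gives $Q(h_k)=(1-a^2)/(2a)$. Thus $\|\mu\|Q(h_k)=\Lambda$, and Lemma 4.4 applies.

*Part 2.* Take $p(x)\propto e^{-x-\lambda x^2/2}\mathbf 1\{x\ge0\}$. This density is $\lambda$-strongly log-concave, sub-Gaussian and positive at its endpoint. With the same $k$, dominated convergence gives $\sigma Q(h_k)\to(1-a^2)/(2a)$ as $\lambda\to0$.

Fix $\lambda$ so small that $\sigma^2Q(h_k)^2>(1-\varepsilon)(1-a^2)^2/(4a^2)$ and $Q(h_k)>0$. Center the density, and rescale it to have sub-Gaussian norm at most one. Lemma 4.4 completes the proof. ∎

### A.4. Missing Proofs in Sections 3.3 and 3.4

**Proof of Theorem 3.3.** Write $r=\|\mu\|$ and take any sequence of networks $f\in\mathcal F_\phi$. Each has a linear odd part:
$$f(x)-f(-x)=\langle u,x\rangle\quad\text{for some }u\in\mathbb R^d.$$
This property of bias-free networks is known (Basri et al., 2019; Zhang et al., 2024).

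If $\langle u,\tilde x\rangle\le0$, then $f(\tilde x)\le0$ or $f(-\tilde x)\ge0$. By symmetry of $\xi$,
$$R(f)\ge\tfrac12\,\mathbb P\big(\langle u,\mu+\xi\rangle\le\alpha\|u\|\big).\tag{11}$$
The case $u=0$ is immediate, so assume $\|u\|=1$.

Put $\varepsilon=\sqrt{\delta_d}$. Split $u=u'+u''$, where $u'$ keeps the entries of magnitude at most $\varepsilon/r$. Then $\|u''\|_1\le r/\varepsilon$, so
$$\langle u,\mu\rangle-\alpha\le(\|u'\|+\varepsilon-a)\,r.$$
If $\|u'\|\le a/2$, the right side is negative for large $d$, and (11) gives $R(f)\ge1/4$.

Otherwise let $\bar u=u'/\|u'\|$. The variable $\langle u'',\xi\rangle$ is symmetric and independent of $\langle u',\xi\rangle$. Hence
$$R(f)\ge\tfrac14\,\mathbb P\big(\langle\bar u,\xi\rangle\le-(1-a+2\varepsilon/a)\,r\big).$$
We have $r\|\bar u\|_\infty\le2\varepsilon/a\to0$, and the moment generating function of $p$ is finite near zero. So for every fixed $s\in\mathbb R$,
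$$r^{-2}\log\mathbb Ee^{sr\langle\bar u,\xi\rangle}\to\sigma^2s^2/2.$$
By the Gärtner–Ellis theorem, $\langle\bar u,\xi\rangle/r$ satisfies a large deviation principle with speed $r^2$ and rate function $z^2/(2\sigma^2)$. Thus
$$R(f)\ge\exp\big(-(1+o(1))(1-a)^2r^2/(2\sigma^2)\big).$$
The sequence of networks was arbitrary, so the bound holds for the infimum.

For the truncated Gaussian, take $k=p_0/(2a^2)$. As $a\to0$, (10) gives
$$\mathbb E_ph_k'\to p_0,\qquad a\sqrt{\mathbb E_ph_k'^2}\to p_0/2,\qquad a^{-1}\sqrt{\mathbb E_ph_k^2}\to1.$$
Hence $Q(h_k)\ge p_0/(3a)$ for all sufficiently small $a$. Lemma 4.4 gives the second claim with $c=p_0^2/20$. ∎

**Proof of Proposition 3.4.** Let $k=d-1$ and $F(z)=(\|z\|^2-k)/\sqrt k$ for $z\in\mathbb R^k$. Give $(u,z)\in\mathbb R\times\mathbb R^k$ a density proportional to
$$\exp\Big(-\frac{u^2}2-\frac{\|z\|^2}2-\frac{\sqrt k}4\,|u-F(z)|\Big).$$
The potential is the maximum of two quadratics, each with Hessian at least $\frac12I$. It is therefore $\frac12$-strongly convex.

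Put $s=\sqrt k\,(u-F(z))$. The law of $(s,z)$ is the product of a fixed Laplace law and $N(0,I_k)$, reweighted by $e^{-u^2/2}$. Under the product law, $u=F(z)+s/\sqrt k$ converges in distribution to $N(0,2)$. So the weight is bounded and its mean tends to a positive constant. Under the reweighted law, therefore,
$$s=O_{\mathbb P}(1),\qquad\|z\|^2/k\to1\text{ in }L^1,\qquad\mathbb Eu\to0,\qquad\mathbb Eu^2\to\tfrac23.$$
By rotational symmetry in $z$, the covariance is diagonal, and it is at least $\frac12I$ for large $k$. Centering shifts $u$ by $o(1)$.

Take $\mu=(1,0)$ and $f(u,z)=u-F(z)$. For every perturbation of norm at most $\alpha=1/3$, the signed margin of $f$ is at least
$$1-o(1)-\frac{|s|+\alpha^2}{\sqrt k}-\alpha\sqrt{1+4\|z\|^2/k}.$$
This converges in probability to $1-\sqrt5/3>0$, so $R(f)\to0$. Finally, rotate the construction so that $\mu=d^{-1/2}(1,\dots,1)$. ∎
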